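\documentclass[11pt]{article}
\usepackage[a4paper,total={6in,8.6in}]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\Risk}{\mathfrak{R}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\D}{\mathrm{D}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\Loc}{\textup{(Loc)}}
\newcommand{\Reg}{\textup{(Reg)}}

\title{List-Decodable and Semi-Verified Learning\\ under Heterogeneous Contamination}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

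\begin{abstract}
We study Gaussian mean estimation and linear regression when each sample has its own known probability of being an outlier, possibly close to one, and the learner may return a list of estimates. In Huber's contamination model we determine the minimax error up to universal constants, whenever it is below the noise level. The result covers every contamination profile, dimension $d$, confidence level and list size below $2^d$. The rate is a sum over as many as $1+\log^*d$ scales, and the sum cannot be replaced by its largest term: for one explicit profile, the optimal squared error of a point estimate is $\Theta(d^{-2}\log^*d)$. We deduce the optimal trade-off between trusted and untrusted samples in semi-verified learning. We also show that list-decodable regression with inlier fraction $\alpha$ and a sufficiently large $\mathrm{poly}(1/\alpha)$ list has optimal error $\Theta(\alpha^{-1}/\sqrt{\log(1/\alpha)})$, which closes a logarithmic gap.
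\end{abstract}

\section{Introduction}

Large data sets are often pooled from sources of very different quality. A few samples are verified, more are fairly reliable, and most come from sources where outliers may be the majority. Such data raise two questions: (1) how far can the unreliable samples narrow down the unknown parameter? And (2) how should this information be combined with that of the better samples?

If all $n$ samples are outliers with the same small probability $\lambda$, as in Huber's model~\cite{huber}, the minimax squared error of Gaussian mean estimation and regression is of order $d/n+\lambda^2$~\cite{cgr,gao}. Chaudhuri, Li and Courtade~\cite{clc} considered known probabilities $\lambda_1\le\dots\le\lambda_n$. Keeping the best $m$ samples and discarding the rest gives the squared error
\begin{equation}\label{eq:f}
f=\min_{m\le n}\{\lambda_m^2+d/m\}.
\end{equation}
For $f$ below a constant, they proved that the minimax rate lies between $f/\sqrt d$ and $f$, against both adaptive and non-adaptive outliers. They left the gap as an open question.

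When outliers are the majority, one can only hope for a list that contains a good estimate. A few trusted samples can then select from the list, which is called semi-verified learning~\cite{csv}. For a Gaussian mean and inlier fraction $\alpha$, lists of size $\mathrm{poly}(1/\alpha)$ have optimal error $\Theta(\sqrt{\log(1/\alpha)})$~\cite{dks}. Chen, Compton, Kane and Li~\cite{cckl} found that, given enough samples, any accuracy $\varepsilon$ is attained with a list of size exponential in $\log^2(1/\alpha)/\varepsilon^2$, and they applied this to semi-verified learning. For regression with $\mathrm{poly}(1/\alpha)$ candidates, the bounds of~\cite{dkpps} place the error between $\alpha^{-1}/\sqrt{\log(1/\alpha)}$ and $\alpha^{-1}\sqrt{\log(1/\alpha)}$. These works treat a single level of untrusted data.

In this work we determine the minimax rate for an arbitrary profile $(\lambda_i)$ and list size in Huber's model, that is, for non-adaptive outliers. Our estimator works on two levels. At the bottom level, a filter uses one batch of samples to turn a large set of candidates into a short list. At the top level, the filters are chained over batches of different quality, and the data are repeatedly projected onto the affine hull of the current list. Each projection reduces the dimension to its logarithm, and the errors of successive phases add in squares. Our lower bound shows that an adversary can force all these errors at once.

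Several ingredients have precedents. Returning a maximal packing of the plausible parameters is the method of~\cite{dks,dkpps}. Recursion on subspaces, with errors adding in squares, appears in~\cite{lrv}. Contamination that hides a Gaussian shift everywhere except in the far tails, and the resulting $1/\log n$ rates, are known from robust confidence intervals~\cite{luogao} and missing data~\cite{ma,vphk}. We also use a comparison inequality of Mourtada~\cite{mourtada}.

To summarize, our contributions are the following. First, we give one formula for the minimax rate of both mean estimation and regression (Theorem~\ref{thm:main}). Its special case of lists of size one closes the gap of~\cite{clc} for non-adaptive outliers. Second, we find the trade-off among list size, sample size and error in list decoding, which closes the gap of~\cite{dkpps} for polynomial lists (Theorem~\ref{thm:list}). Finally, we find the rate of semi-verified learning (Theorem~\ref{thm:semi}) and show that the iterated logarithm occurs in an explicit example (Theorem~\ref{thm:logstar}). The results are information-theoretic, and the estimator is not computationally efficient.

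\section{Preliminaries}

\subsection{Problem Set-up}

We consider two families of distributions indexed by $\theta\in\R^d$.
\begin{itemize}
\item[] \Loc\quad $P_\theta=\mathcal N(\theta,I_d)$.
\item[] \Reg\quad $P_\theta$ is the law of $(x,y)$, where $x\sim\mathcal N(0,I_d)$ and $y\mid x\sim\mathcal N(\ip{\theta}{x},1)$.
\end{itemize}
Known covariances and noise levels reduce to these cases by rescaling. We write $p_\theta$ for the density. Given a known profile $0\le\lambda_1\le\dots\le\lambda_n<1$, we observe independent samples
\[
z_i\sim(1-\lambda_i)P_\theta+\lambda_iQ_i,\qquad i=1,\dots,n.
\]
The laws $Q_i$ are arbitrary and may depend on $\theta$. By conditioning, this also covers outliers that depend on each other, if they are independent of the authentic samples and of the contamination indicators.

Put $\psi(t)=e^t$ in \Loc{} and $\psi(t)=1+t$ in \Reg. The \emph{level} $\kappa_i$ of sample $i$ is defined by $\psi(\kappa_i)=1/(1-\lambda_i)$. Thus
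\begin{equation}\label{eq:kappa}
\kappa_i=\log\frac1{1-\lambda_i}\quad\text{in \Loc},\qquad\kappa_i=\frac{\lambda_i}{1-\lambda_i}\quad\text{in \Reg}.
\end{equation}

Fix an integer $1\le\ell\le d$ and $\delta\in(0,1/5]$, and let $L=\log(1/\delta)$. An estimator outputs a list $\widehat\cC$ of fewer than $2^\ell$ points, so $\ell=1$ is point estimation. The \emph{minimax squared error} $\Risk(\ell,\delta)$ is the infimum of the numbers $r$ for which some estimator satisfies $\Prob(\dist(\theta,\widehat\cC)^2>r)\le\delta$ for all $\theta$ and all $Q_1,\dots,Q_n$.

Constants $c,C,c_0,C_0,\dots$ and those hidden in $\lesssim$ and $\asymp$ are positive and universal. A set is $\Delta$-separated if its pairwise distances are at least $\Delta$. We suppress routine measurability questions.

\subsection{Nearest-Point Cells}

Our tests count the samples that fall in sets of the following form.

\begin{definition}[Cells]
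The cells of distinct points $u_1,\dots,u_M$ are the disjoint sets
\begin{align*}
A_i&=\{z:\|z-u_i\|<\|z-u_l\|\text{ for all }l\ne i\}&&\text{in \Loc},\\
A_i&=\{(x,y):|y-\ip{u_i}{x}|<|y-\ip{u_l}{x}|\text{ for all }l\ne i\}&&\text{in \Reg}.
\end{align*}
\end{definition}

Let $P_{\theta,\sigma}$ denote the regression model with noise variance $\sigma^2$. In \Loc{} the index $\sigma$ is ignored. Put $\Gamma(M)=\log M$ in \Loc{} and $\Gamma(M)=M^{1/4}$ in \Reg.

\begin{lemma}\label{lem:pack}
Let $M\ge2$, let $u_1,\dots,u_M$ be $\Delta$-separated with cells $A_1,\dots,A_M$, and let $\sigma_i\in(0,3]$. Then
\[
\sum_{i=1}^MP_{u_i,\sigma_i}(A_i)\ \ge\ \psi\Big(c_1\min\{\Delta\sqrt{\log M},\ \Gamma(M)\}\Big).
\]
\end{lemma}

In words, one distribution cannot contain a large share of many well-separated models, because they ask for mass on disjoint sets.

We also need to restrict the models to an affine subspace $E=a+V$. Let $\Pi_E$ and $\Pi_V$ be the orthogonal projections. Define $T_E(z)=\Pi_V(z-a)$ in \Loc{} and $T_E(x,y)=(\Pi_Vx,\,y-\ip ax)$ in \Reg. Two properties follow directly from the definitions and the independence of orthogonal Gaussian components.
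\begin{itemize}
\item[(P1)] $T_E$ maps $P_{\theta,\sigma}$ to the same model on $V$ with parameter $\Pi_E\theta-a$. In \Reg{} the new noise variance is $\sigma^2+\dist(\theta,E)^2$.
\item[(P2)] If $u_1,\dots,u_M\in E$, membership of $z$ in their cells depends only on $T_E(z)$.
\end{itemize}
To \emph{work in $E$} means to apply $T_E$ to the samples and to identify $V$ with $E$. This preserves the contamination probabilities.

\section{Multiscale List Filtering}\label{sec:alg}

In this section we describe the estimator, starting from its bottom level. A candidate set $\cC\subseteq\R^p$ has \emph{complexity at most $h$}, where $h\ge1$, if either $|\cC|\le2^h$, or $\cC=\R^p$ and $p\le h$. Algorithm~\ref{alg:filter} receives such a set, together with a bound $\varepsilon$ on its distance from the parameter. It returns fewer than $2^q$ candidates and a larger distance bound (Proposition~\ref{prop:filter}).

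\begin{algorithm}[h]
\caption{The list filter}\label{alg:filter}
\begin{algorithmic}
\STATE \textbf{Input}: set $\cC\subseteq\R^p$ of complexity at most $h$, radius $\varepsilon$, integer $q\ge1$, and $m$ samples of level at most $\kappa$ with empirical measure $\widehat P$.
\STATE Set $M=2^q$, $\ \eta=C_0\sqrt{hM^3/m}$, $\ \Delta=C_1\big(\varepsilon+\kappa/\sqrt q+8^q\sqrt{h/m}\big)$.
\STATE Let $\cA$ consist of the cells of all $M$-tuples of distinct points that lie in the affine hull of at most $M$ points of $\cC$.
\STATE Let $K$ be the set of $\vartheta\in\R^p$ such that $\dist(\vartheta,\cC)\le\varepsilon$ and, for some $\sigma\in[1,2]$,
\[\widehat P(A)\ge P_{\vartheta,\sigma}(A)/\psi(\kappa)-\eta\quad\text{for all }A\in\cA.\]
\STATE \textbf{Output}: a maximal $\Delta$-separated subset of $K$ (any one point if $K=\emptyset$), and the radius $\Delta$.
\end{algorithmic}
\end{algorithm}

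A noisier batch yields a longer list, and producing that list takes exponentially more samples. The following function balances the two effects. For an integer $k\ge1$ and a real $h\ge1$, let
\begin{equation}\label{eq:G}
G(k,h)=\min_{1\le m\le n}\ \min_{1\le s\le k}\Big\{\frac{\kappa_m^2}{s}+\frac{2^sh}{m}\Big\},
\end{equation}
where $m$ and $s$ are integers. Define the tower $\tau_0=\ell$, $\tau_{j+1}=2^{\tau_j}$, and let $J$ be the least index with $\tau_J\ge d$. For $\ell=1$ this is $J=\log^*d$. Put $d_j=\min\{\tau_j,d\}$, $I_0=\{\ell\}$, and $I_j=\{\tau_{j-1}+1,\dots,d_j\}$ for $1\le j\le J$. Our rate is
\begin{equation}\label{eq:E}
\cE=G(\ell,L)+\sum_{j=0}^Jb_j,\qquad b_j=\max_{k\in I_j}G(k,k).
\end{equation}

\paragraph{Steps.} Given $(k,h)$ and a \emph{budget} $\beta\ge G(k,h)$, fix a minimizing $s$ in \eqref{eq:G} and let $m=\lceil2^sh/\beta\rceil$. This $m$ is at most the minimizing one, so $m\le n$ and $\kappa_m^2\le\beta s$. The procedure $\mathrm{Step}(k,h)$ applies the filter to the current candidate set and radius. It uses $q=\lceil s/12\rceil$, the level $\kappa_m$, the complexity bound $2^{s/2}h$, and some of the first $m$ samples. We call $2^{s/2}h$ the \emph{capacity} of the step.

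\paragraph{Descents.} For $1\le j\le J$, $\mathrm{Descent}(j)$ turns a set of complexity at most $d_j$ into a list of fewer than $2^{\tau_{j-1}}$ points in at most two steps. Let $s_k\le k$ be the value of $s$ in $\mathrm{Step}(k,k)$. Let $k$ be the largest integer in $[\tau_{j-1},d_j]$ with $s_k\le2\tau_{j-1}$; the left endpoint qualifies.
\begin{enumerate}
\item If $k<d_j$, run $\mathrm{Step}(k+1,k+1)$. Its capacity is at least $2^{\tau_{j-1}}\ge d_j$, and its output has complexity at most $\lceil(k+1)/12\rceil\le k$.
\item Run $\mathrm{Step}(k,k)$. Its capacity is at least $k$, and it has $q\le\lceil\tau_{j-1}/6\rceil\le\tau_{j-1}$.
\end{enumerate}

Each step multiplies the radius by a constant, so merely chaining the descents would lose a factor $C^J$. Algorithm~\ref{alg:main} avoids this by resetting the radius. After two descents the list has fewer than $\tau_{j-1}$ points, so its affine hull has dimension at most $d_{j-1}$ and can serve as the next parameter space.

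\begin{algorithm}[h]
\caption{Multiscale list filtering}\label{alg:main}
\begin{algorithmic}
\STATE \textbf{Initialization}: $E_J=\cC=\R^d$, $\ \varepsilon=0$, $\ \beta_j=4\sum_{i=0}^J2^{-|i-j|}b_i$.
\FOR{phase $j=J,\dots,1$}
\STATE Work in $E_j$, and reset $\cC=E_j$ and $\varepsilon=0$.
\STATE Run $\mathrm{Descent}(j)$ with budget $\beta_j$.
\STATE If $j\ge2$, run $\mathrm{Descent}(j-1)$ with budget $\beta_j$, and let $E_{j-1}$ be the affine hull of $\cC$.
\ENDFOR
\STATE \textbf{Early exit}: leave the loop as soon as the next step has capacity less than $L$.
\STATE \textbf{Output}: the result of $\mathrm{Step}(\ell,\max\{\ell,L\})$ with budget $\cE$, in the current subspace.
\STATE \textbf{Samples}: the $a$-th step of phase $j$ reads the indices in its window $(m/2,m]$ that are congruent to $4(j\bmod6)+a$ modulo $25$. The final step reads the multiples of $25$ in its window.
\end{algorithmic}
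\end{algorithm}

\section{Performance Guarantees}

We first state the guarantee of a single filter, and then the main result.

\begin{proposition}\label{prop:filter}
The constants $C_0,C_1$ can be chosen so that the following holds. Suppose that either \textup{(i)} $\Delta\le1$, or \textup{(ii)} $\varepsilon=0$, $M\eta\le1$ and $c_1\Gamma(M)>2\kappa+1$. Then Algorithm~\ref{alg:filter} returns fewer than $2^q$ points. If the authentic samples have law $P_{\theta,\sigma}$ with $\sigma\in[1,2]$ and $\dist(\theta,\cC)\le\varepsilon$, then with probability at least $1-e^{-10h}$ one of these points is within $\Delta$ of $\theta$.
\end{proposition}

\begin{theorem}\label{thm:main}
In both models, for every profile, every $1\le\ell\le d$ and every $\delta\in(0,1/5]$,
\[
\min\{\Risk(\ell,\delta),1\}\ \asymp\ \min\{\cE,1\}.
\]
More precisely, $\Risk(\ell,\delta)\ge c\min\{\cE,1\}$ always holds. If $\cE\le c_0$, then Algorithm~\ref{alg:main} has squared error at most $C\cE$ with probability at least $1-\delta$.
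\end{theorem}

The rate has two components. The term $G(\ell,L)$ is the price of confidence. The term $G(k,k)$ is the squared norm of a $k$-dimensional signal that the outliers can conceal, and signals from different ranges $I_j$ can be concealed together. The two models differ only through the levels \eqref{eq:kappa}. The truncation at $1$ amounts to measuring the error in total variation, since $\mathrm{TV}(P_\theta,P_{\theta'})\asymp\min\{\|\theta-\theta'\|,1\}$.

The formula simplifies when there are few kinds of sources. Let $G_m(k,h)$ denote the inner minimum in \eqref{eq:G}.

\begin{proposition}\label{prop:simple}
We have
\begin{equation}\label{eq:Gm}
G_m(k,h)\asymp\frac hm+\frac{\kappa_m^2}{k}+\frac{\kappa_m^2}{\log(2+m\kappa_m^2/h)}.
\end{equation}
If the profile takes at most $T$ distinct values, then $\sum_jb_j\lesssim T\max_{\ell\le k\le d}G(k,k)$.
\end{proposition}

\section{Application Examples}

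We now consider profiles with one, two and many levels.

\subsection{List-Decodable Mean Estimation and Regression}

Suppose that all $\lambda_i$ equal $1-\alpha$. The common level is $\kappa=\log(1/\alpha)$ in \Loc{} and $\kappa=(1-\alpha)/\alpha$ in \Reg. In this case our arguments also cover errors above the noise level.

\begin{theorem}\label{thm:list}
Let $\alpha\le1/2$, $\ell\le d$ and $s_\star=\min\{\ell,\ \log_2\frac n{d+L}\}$. If $s_\star\ge C_2\log(1/\alpha)$, then
\[
\Risk(\ell,\delta)\asymp\frac{\log^2(1/\alpha)}{s_\star}\quad\text{in \Loc},\qquad
\Risk(\ell,\delta)\asymp\frac1{\alpha^2s_\star}\quad\text{in \Reg}.
\]
The upper bounds hold even if the outliers are chosen after the authentic samples are seen.
\end{theorem}

For regression, $\mathrm{poly}(1/\alpha)$ candidates and $(d+L)\,\mathrm{poly}(1/\alpha)$ samples therefore give error $O(\alpha^{-1}/\sqrt{\log(1/\alpha)})$, which matches the lower bound of~\cite{dkpps}. For the mean, the dependence on $\ell$ recovers that of~\cite{dks,cckl}. The theorem also determines the dependence on $n$. For small $\varepsilon$, accuracy $\varepsilon$ takes $(d+L)\exp(\Theta(\kappa^2/\varepsilon^2))$ samples once $\ell\ge C\kappa^2/\varepsilon^2$, and even a list of size $2^d-1$ does not reduce this.

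\subsection{Semi-Verified Learning}

Suppose that $n_0\ge1$ of the $n$ samples are trusted, with $\lambda_i=0$, and that the others have a common level $\kappa$.

\begin{theorem}\label{thm:semi}
In both models,
\[
\min\{\Risk(1,\tfrac15),1\}\asymp\min\Big\{1,\ \frac d{n_0},\ \frac dn+\min\Big\{\kappa^2,\frac{\kappa}{\sqrt{n_0}}\Big\}+\frac{\kappa^2}{\log(2+n\kappa^2/d)}\Big\}.
\]
\end{theorem}

There are thus two ways to reach an accuracy $\varepsilon\le c\min\{\kappa,1\}$. One uses about $d/\varepsilon^2$ trusted samples and ignores the rest. The other uses about $\kappa^2/\varepsilon^4$ trusted samples and $d\varepsilon^{-2}\exp(\Theta(\kappa^2/\varepsilon^2))$ samples in total. For the mean, the sufficiency of this number of trusted samples also follows from the lists of~\cite{cckl}.

\subsection{Sources of Gradually Declining Quality}

With many levels, every term of the sum in \eqref{eq:E} can matter.

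\begin{theorem}\label{thm:logstar}
Let $d$ be sufficiently large, $n=d^4$ and $\lambda_i=d^{-1}\sqrt{\log_2(2+i/d^2)}$. Then, in both models,
\[
\Risk(1,\tfrac15)\asymp\frac{\log^*d}{d^2}.
\]
\end{theorem}

For this profile, each $b_j$ is of order $d^{-2}$. The bounds of~\cite{clc} place the rate between $d^{-5/2}\log d$ and $d^{-2}\log d$, so neither of them is tight.

\section{Proofs}

\subsection{Technical Lemmas}

We use the following standard facts; see~\cite{behw,blm,vershynin}. Here $x$ is a standard Gaussian vector and $U$ is a finite set.
\begin{itemize}
\item[(F1)] If $U$ is $\Delta$-separated, then $\E\max_{u\in U}\ip ux\ge c\Delta\sqrt{\log|U|}$ (Sudakov).
\item[(F2)] $\operatorname{Var}\max_{u\in U}\ip ux\le\max_{u\in U}\|u\|^2$ (Gaussian Poincar\'e inequality).
\item[(F3)] On a class of VC dimension at most $v$, the empirical frequencies of $m$ i.i.d.\ samples are uniformly within $C\sqrt{(v+t)/m}$ of their means, with probability at least $1-e^{-t}$. A fixed Boolean combination of $k$ halfspaces of $\R^p$ gives a class of VC dimension $O(pk\log2k)$. A union of $N$ classes of VC dimension at most $v$ has VC dimension $O(v+\log N)$.
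\item[(F4)] $\KL(P\|Q)\ge P(A)\log(1/Q(A))-\log2$ for every event $A$.
\end{itemize}
We also record that
\begin{equation}\label{eq:tower}
\tau_{i+p}\ge2^{p+3}\tau_i^2\qquad(i\ge1,\ p\ge3).
\end{equation}
For $p=3$ this is the inequality $2^{2^{2^t}}\ge64t^2$ for $t\ge2$. Each further exponentiation at least doubles the left side.

\begin{proof}[Proof of Lemma~\ref{lem:pack} in \Loc]
The sum equals $W(U)=\int\max_{u\in U}p_u$ for $U=\{u_1,\dots,u_M\}$. This quantity is unchanged by embedding $U$ in a larger space. Mourtada~\cite[Theorem 4.1]{mourtada} proved that $W(U')\le W(U)$ whenever some map $U'\to U$ decreases no distance.

Let $g_1,\dots,g_M$ be independent standard normal variables, let $\gamma=\E\max_ig_i\ge c\sqrt{\log M}$, and let $a=\min\{\Delta/2,\gamma\}$. Compare $U$ with $M$ orthogonal vectors of length $a$. By Jensen's inequality,
\[
W(U)\ge\E\max_ie^{ag_i-a^2/2}\ge e^{a\gamma-a^2/2}\ge e^{a\gamma/2}.\qedhere
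\]
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:pack} in \Reg]
Given $x$, the numbers $\ip{u_i}x$ are almost surely distinct, and each cell is an interval in $y$ that extends halfway to the neighboring numbers. The two unbounded ends contribute $1/2$ each to the sum. A gap of length $g$ between neighbors contributes at least $c\min\{g,1\}$. The sum is therefore at least $1+cS$, where
\[
S=\E\sum_{\text{gaps }g}\min\{g,1\}=\E\,\Big|\bigcup_{u\in U}\big[\ip ux,\ip ux+1\big]\Big|-1.
\]
Put $t=\Delta\sqrt{\log M}$. By decreasing $\Delta$ we may assume $t\le M^{1/4}$, and we must show $S\ge ct$.

\emph{Bounded $t$.} Let $X=\max_{u,u'\in U}\ip{u-u'}x$ be the sum of the gaps. Then $\E X\ge ct$ by (F1), and $\operatorname{Var}X\le\operatorname{diam}(U)^2\le C(\E X)^2$ by (F2). The Paley--Zygmund inequality gives $S\ge\E\min\{X,1\}\ge c\min\{t,1\}$. We may thus assume that $t$, and hence $M$, exceeds a large constant.

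\emph{Reduction to collisions.} Write $x=(x'+x'')/\sqrt2$ with independent standard Gaussian vectors $x',x''$. We shall construct a probability measure $\nu$ on $U$, depending on $x'$, such that two conditionally independent draws $u,u'$ from $\nu$ satisfy
\begin{equation}\label{eq:collision}
\Prob\big(|\ip{u-u'}x|\le1\big)\le C/t.
\end{equation}
This suffices. Indeed, the function $\phi=\sum_u\nu(u)\mathbf 1_{[\ip ux,\ip ux+1]}$ has integral $1$, and $\E\int\phi^2\le C/t$. By Cauchy--Schwarz its support has length at least $1/\int\phi^2$, so Jensen's inequality gives $S+1\ge t/C$.

\emph{Choice of a scale.} For $a\ge0$, let $N_a$ be the largest number of points of $U$ in a closed ball of radius $R_a=2^{a-2}\Delta$, and put $T_a=M^{1/2-2^{-a-2}}$. Note that $N_0=1<T_0$. Let $\bar a$ be the least integer with $2^{\bar a}\ge\sqrt{\log M}$.

If $N_{\bar a}<T_{\bar a}$, take $\nu$ uniform on $U$. The probability in \eqref{eq:collision} is then at most $M^{-1/2}+1/R_{\bar a}\le5/t$.

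Otherwise let $a\in[1,\bar a]$ be the least index with $N_a\ge T_a$. Put $R=R_a$ and $N=T_a/T_{a-1}=M^{2^{-a-2}}$. Let $\pi$ be uniform on $N_a$ points of $U$ in a ball of radius $R$. Translating $U$ does not change $S$, so we center this ball at the origin. Every ball of radius $R/2$ has $\pi$-mass at most $1/N$. Every point has $\pi$-mass at most $1/T_a\le1/(Nt)$. Moreover,
\[
R\sqrt{\log N}\ge t/8,\qquad\log N\ge\sqrt{\log M}/8.
\]
In particular, $N$ is large and $N\ge\log M$.

\emph{Construction of $\nu$.} Let $k=\lfloor\sqrt N\rfloor$. Draw $v_1,\dots,v_k$ independently from $\pi$, conditioned on being $R/2$-separated. This event has probability at least $1/2$. For fixed $v_1,\dots,v_k$, put $w_i=\E_x\max_{l\le i}\ip{v_l}x$. Then $w_1=0$ and
\[
0\le w_i-w_{i-1}\le\E_x\ip{v_i-v_1}x_+\le R.
\]
By (F1), $w_k\ge HR$ for a deterministic integer $H\asymp\sqrt{\log N}$.

Draw $p$ uniformly from $\{1,\dots,H\}$, and let $i$ be the first index with $w_i\ge pR$. Let $u$ be the point among $v_1,\dots,v_i$ that maximizes $\ip{\cdot}{x'}$, and let $\nu$ be the law of $u$ given $x'$. A union bound gives $\nu\le2k\pi$. Since $w_i\in[pR,(p+1)R]$, (F2) gives
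\begin{equation}\label{eq:levels}
\E\big[(\ip u{x'}-pR)^2\mid p\big]\le2R^2.
\end{equation}

\emph{Proof of \eqref{eq:collision}.} Generate $(u',p')$ in the same way, independently given $x'$, and put $Z=\ip{u-u'}{x'}$. The event in \eqref{eq:collision} is $\big|Z+\|u-u'\|g\big|\le\sqrt2$, where $g$ is standard normal and independent of $(x',u,u')$. We split it into three cases.

First, $\Prob(u=u')\le2k/(Nt)\le2/t$. Second, $\Prob(0<\|u-u'\|\le R/2)\le2k/N\le2/\sqrt{\log M}$. In this case the conditional probability of the event is at most $2/\Delta$, so the contribution is at most $4/t$.

In the last case $R/2<\|u-u'\|\le2R$, and the density of $\|u-u'\|g$ is at most four times that of $2Rg$. By \eqref{eq:levels}, $\E[(Z-(p-p')R)^2\mid p,p']\le8R^2$. Chebyshev's inequality yields, for every $y$,
\[
\Prob(|Z-y|\le R)\le\frac1{H^2}\sum_{p,p'}\frac C{1+(p-p'-y/R)^2}\le\frac CH.
\]
Summing over intervals of length $2R$ shows that the density of $Z+2Rg$ is at most $C/(RH)\le C/t$. So this case also contributes at most $C/t$.
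\end{proof}

The next lemma describes the outliers used in the lower bound. They erase one part of the parameter and nearly erase a second part, without revealing more about the rest. Write $\D(P,Q)=\KL(P\|Q)+\KL(Q\|P)$.

\begin{lemma}\label{lem:hide}
Let $\kappa\ge0$ and $t=\kappa/4$. Split the coordinates into three possibly empty groups, $\theta=(u,v,w)$. Let $u$ range over a product $U$ of centered balls with radii $r_l$ and dimensions $p_l$, where $\sum_lr_l\sqrt{p_l}\le t$. If $v$ is present, let $\|v\|\le r\le t$, and in \Loc{} assume also $r^2\le t$. Then there are laws $F_{v,w}$, not depending on $u$, such that $F_{v,w}\ge P_{(u,v,w)}/\psi(\kappa)$ and
\[
\D(F_{v,w},F_{0,w})\le r^2e^{-\kappa^2/(128r^2)},\qquad\D(F_{v,w},F_{v,w'})\le\|w-w'\|^2.
\]
\end{lemma}

\begin{proof}
Let $\varphi$ be the standard normal density and $g\sim\varphi$. Since $\varphi(a+b)\le\varphi(a)e^{-b^2/2}$ for $a,b\ge0$,
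\begin{equation}\label{eq:tail}
\E(rg-b)_+^2\le\tfrac12r^2e^{-b^2/(2r^2)}\qquad(b\ge0).
\end{equation}

\emph{Location.} Let $F_{v,w}$ be the product over the three groups of the densities proportional to
\[
\sup_{u\in U}p_u,\qquad\max\{p_0,e^{-t}p_v\},\qquad p_w.
\]
For $\zeta>0$ we have $(\|z\|-r_l)_+^2\ge\|z\|^2/(1+\zeta)-r_l^2/\zeta$. With $\zeta=r_l/\sqrt{p_l}$, the supremum over the $l$-th ball therefore has integral at most $(1+\zeta)^{p_l/2}e^{r_l^2/(2\zeta)}\le e^{r_l\sqrt{p_l}}$. So the first normalizing constant is at most $e^t$. The second, call it $Z$, satisfies $1\le Z\le1+\mathrm{TV}(P_0,P_v)\le1+r\le e^t$. Hence $F_{v,w}\ge e^{-3t}P_{(u,v,w)}$, as required.

The bound for $w$ is the usual Gaussian divergence. For $v$, let $\omega=(\log(p_v/p_0)-t)_+$. The second factor has density $e^\omega/Z$ with respect to $P_0$, so
\[
\D(F_{v,w},F_{0,w})=\E_0[\omega(e^\omega/Z-1)]\le\E_0[\omega^2e^\omega]=e^{-t}\,\E_v\omega^2\le\E(rg-t/2)_+^2.
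\]
The last inequality uses that $\log(p_v/p_0)\sim\mathcal N(\|v\|^2/2,\|v\|^2)$ under $P_v$ and that $r^2\le t$. Now apply \eqref{eq:tail}.

\emph{Regression.} Regard $u,v,w$ as vectors of $\R^d$ with disjoint supports, and define
\[
a(x)=t+\sup_{u\in U}|\ip ux|,\qquad\mu_{v,w}(x)=\ip wx+\operatorname{sign}(\ip vx)\,(|\ip vx|-t)_+.
\]
Then $\E a(x)\le2t$ and $|\ip\theta x-\mu_{v,w}(x)|\le a(x)$. With $\varphi_d$ the density of $x$, the function
\[
\varphi_d(x)\,\varphi\big((|y-\mu_{v,w}(x)|-a(x))_+\big)
\]
dominates $p_\theta$ and has integral $1+\sqrt{2/\pi}\,\E a(x)\le1+\kappa$. Let $F_{v,w}$ be its normalization.

The $x$-marginal of $F_{v,w}$ does not depend on $(v,w)$. Under it, the coordinates in the second and third groups are still standard Gaussian, because $a(x)$ does not involve them. Given $x$, the law of $y$ is the shift by $\mu_{v,w}(x)$ of a density $e^{-V}$, where $V$ is even and $V'$ is $1$-Lipschitz. For $Y\sim e^{-V}$, two shifts at distance $b$ have divergence $\E[V(Y+b)-V(Y)]\le b^2/2$ in either direction. Thus
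\[
\D(F_{v,w},F_{v',w'})\le\E\big(\mu_{v,w}(x)-\mu_{v',w'}(x)\big)^2,
\]
and both bounds follow, the first by \eqref{eq:tail}.
\end{proof}

\subsection{Proofs of the Main Results}

\subsubsection{Proof of Proposition~\ref{prop:filter}}

\emph{The truth is accepted.} In \Loc{} a cell is an intersection of $M-1$ halfspaces. In \Reg{} it is an intersection of $M-1$ sets $\{\ip{u_i-u_l}x\,(2y-\ip{u_i+u_l}x)>0\}$, so it is a fixed Boolean combination of at most $4M$ halfspaces. If $\cC=\R^p$, then $\cA$ has VC dimension $O(hM\log M)$ by (F3). If $|\cC|\le2^h$, then $\cA$ is a union of at most $2^{hM}$ classes, one for each affine hull. By (P2), each has VC dimension $O(M^2\log M)$. In both cases $\cA$ has VC dimension $O(hM^3)$.

The law of each sample dominates $P_{\theta,\sigma}/\psi(\kappa)$. We may therefore mark each sample with probability exactly $1/\psi(\kappa)$, so that a marked sample has law $P_{\theta,\sigma}$. Replacing the unmarked samples by a dummy symbol gives an i.i.d.\ sequence and can only decrease each $\widehat P(A)$. By (F3), for large $C_0$ we have $\theta\in K$ with probability at least $1-e^{-10h}$. A maximal $\Delta$-separated subset of $K$ then has a point within $\Delta$ of $\theta$.

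\emph{The list is short.} Take $C_1\ge\max\{4,C_0\}$. Since $M\eta\le C_08^q\sqrt{h/m}$, both (i) and (ii) imply $M\eta\le1$ and $\varepsilon\le1$.

Suppose that $\vartheta_1,\dots,\vartheta_M\in K$ are $\Delta$-separated, with associated noise levels $\sigma_i$. Choose a point of $\cC$ within $\varepsilon$ of each $\vartheta_i$, let $E$ be the affine hull of these points, and put $u_i=\Pi_E\vartheta_i$. Then $\|u_i-\vartheta_i\|\le\varepsilon$, so the $u_i$ are $\Delta/2$-separated. Their cells $A_i$ belong to $\cA$. By (P1) and (P2), $P_{\vartheta_i,\sigma_i}(A_i)=P_{u_i,\sigma_i'}(A_i)$ with $\sigma_i'\le\sqrt5$. The cells are disjoint, so summing the acceptance conditions gives
\[
\sum_iP_{u_i,\sigma_i'}(A_i)\le\psi(\kappa)(1+M\eta)\le\psi(2\kappa+M\eta).
\]
Put $t=\frac\Delta2\sqrt{\log M}$. Lemma~\ref{lem:pack} yields $c_1\min\{t,\Gamma(M)\}\le2\kappa+M\eta$. For large $C_1$, the definition of $\Delta$ gives $c_1t>2\kappa+M\eta$. Under (i) we have $t\le\Gamma(M)$, and under (ii) we have $c_1\Gamma(M)>2\kappa+M\eta$. Either case is a contradiction.\qed

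\subsubsection{Proof of the Upper Bound in Theorem~\ref{thm:main}}

Assume $\cE\le c_0$ with $c_0$ small. We have
\[
\sum_j\beta_j\le12\,\cE,\qquad\beta_{j'}\le2^{|j'-j|}\beta_j,\qquad\beta_j\ge b_i\ \text{ for }|i-j|\le2.
\]
Phase $j$ has at most four steps, and each has the form $\mathrm{Step}(k,k)$ with $\tau_{\max\{j-2,0\}}\le k\le d_j$. So its budget is at least $G(k,k)$. The budget of the final step is also sufficient, since $G(\ell,\max\{\ell,L\})\le\cE$.

The input of the final step has complexity at most $\max\{\ell,L\}$. After an early exit, its complexity is at most the capacity of the skipped step, which is less than $L$. After phase $1$ it has fewer than $2^\ell$ points. If $J=0$, it is $\R^d$ with $d=\ell$.

\emph{The steps use disjoint samples.} A step of phase $j$ has $m\le2\cdot2^{\tau_j}\tau_j/\beta_j\le\tau_{j+1}^2/\beta_j$. By \eqref{eq:tower}, a step of a phase $j'\ge j+6$ has
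\[
m'\ge\frac{2\tau_{j'-2}}{\beta_{j'}}\ge\frac{2\cdot2^{j'-j}\tau_{j+1}^2}{2^{j'-j}\beta_j}\ge2m.
\]
The two windows are therefore disjoint. Any other two steps use different residues modulo $25$. Every step has $m\ge2/\beta\ge50$, so it reads at least $\lfloor m/50\rfloor\ge m/100$ samples. The schedule and the index sets are deterministic. Hence the samples of each step are independent of its candidate set and of the current subspace.

\emph{Error.} For a step with budget $\beta$ we have $\kappa_m/\sqrt q\le\sqrt{12\beta}$ and
\[
8^q\sqrt{\frac{2^{s/2}h}{m/100}}\le8\cdot2^{s/4}\cdot10\cdot2^{-s/4}\sqrt\beta=80\sqrt\beta.
\]
So the step changes the radius from $\varepsilon$ to at most $C(\varepsilon+\sqrt\beta)$. Each phase starts from $\varepsilon=0$. Thus all radii in phase $j$ are at most $C\sqrt{\beta_j}$, and the final radius is at most $C\sqrt\cE$. For small $c_0$, condition (i) of Proposition~\ref{prop:filter} holds in every step.

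Let $\theta_j=\Pi_{E_j}\theta$. By (P1), this is the true parameter while we work in $E_j$. If all steps of a phase $j\ge2$ succeed, its last list is within $C\sqrt{\beta_j}$ of $\theta_j$. That list lies in $E_{j-1}\subseteq E_j$, so $\|\theta_j-\theta_{j-1}\|^2\le C\beta_j$. The subspaces are nested, and Pythagoras' theorem gives
\[
\|\theta-\theta_j\|^2=\sum_{i>j}\|\theta_i-\theta_{i-1}\|^2\le C\cE
\]
as long as no step has failed. In \Reg{} the noise variance $1+\|\theta-\theta_j\|^2$ therefore stays in $[1,4]$, so Proposition~\ref{prop:filter} applies to the next step. If the final step runs in $E_j$ and succeeds, its output contains a point $\widehat\theta\in E_j$ with
\[
\|\theta-\widehat\theta\|^2=\|\theta-\theta_j\|^2+\|\theta_j-\widehat\theta\|^2\le C\cE.
\]

\emph{Confidence.} An executed step of phase $j$ has capacity at least $L$, and at least $\tau_{\max\{j-2,0\}}\ge j/2$. The final step has capacity at least $L$. So the probability that some step fails is at most $e^{-10L}+4\sum_{j\ge1}e^{-5L-5j/2}\le\delta$.\qed

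\subsubsection{Proof of the Lower Bound in Theorem~\ref{thm:main}}\label{sec:lower}

Let $N(t)=|\{i:\kappa_i\le t\}|$. If $0<2\rho^2\le G(k,h)$, then
\begin{equation}\label{eq:count}
N(\rho\sqrt s)\le2^sh/\rho^2\qquad(s=1,\dots,k).
\end{equation}
Indeed, if $m=N(\rho\sqrt s)\ge1$, then $2\rho^2\le G(k,h)\le\rho^2+2^sh/m$. We first prove $\Risk(\ell,\delta)\ge c\min\{B,1\}$ for $B=\sum_jb_j$.

\emph{Selecting scales.} Let $k_j\in I_j$ attain $b_j$, and put $\rho_j^2=b_j/(2\max\{B,1\})$. Then $\rho_j\le1$, and \eqref{eq:count} holds with $(\rho,k,h)=(\rho_j,k_j,k_j)$.

Call $j$ a \emph{peak} if $\rho_j^2\ge2^{-|i-j|}\rho_i^2$ for all $i$. For any $i$, an index $j$ that maximizes $2^{-|i-j|}\rho_j^2$ is a peak, by the triangle inequality, and it satisfies $\rho_i^2\le2^{-|i-j|}\rho_j^2$. So the peaks carry at least a third of $\sum_i\rho_i^2$. Let $\cJ$ be the set of peaks in the heaviest residue class modulo $5$. Then
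\begin{equation}\label{eq:mass}
\sum_{j\in\cJ}\rho_j^2\ge\min\{B,1\}/30.
\end{equation}

Let $i<j$ be in $\cJ$. By \eqref{eq:tower}, $k_j>\tau_{j-1}\ge2^{j-i+1}\tau_{i+1}^2\ge2^{j-i+2}2^{k_i}k_i$. Both indices are peaks, so $2^{i-j}\le\rho_j^2/\rho_i^2\le2^{j-i}$. With $a_j=\rho_j\sqrt{k_j}$, these facts and \eqref{eq:count} give
\begin{equation}\label{eq:sep}
a_j\ge2a_i,\qquad\rho_j^2N(a_i)\le2^{j-i}2^{k_i}k_i\le k_j.
\end{equation}

\emph{The prior.} Choose disjoint blocks of $\lceil k_j/2\rceil$ coordinates for $j\in\cJ$. They fit in $\R^d$ by the growth of the $k_j$ just shown. Let the components $\theta^{(j)}$ on these blocks be independent and uniform on the centered balls of radii $r_j=\rho_j/16$. Set the other coordinates to zero.

\emph{The outliers.} For a sample of level $\kappa$, apply Lemma~\ref{lem:hide} with the following groups.
\begin{itemize}
\item The blocks with $a_j<\kappa$ form $u$. By \eqref{eq:sep}, their sum of $r_j\sqrt{k_j}$ is at most $\kappa/8$.
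\item The first block $j$ with $a_j\ge\kappa$ forms $v$, provided that it exists and $\rho_j<\kappa$. In that case $r_j^2\le r_j\le\kappa/16$.
\item All other coordinates form $w$.
\end{itemize}
The resulting law of sample $i$ dominates $(1-\lambda_i)P_\theta$, so it is an admissible contamination. Let $\mathbf F_\theta$ be the product of these laws over the $n$ samples.

\emph{Information about one block.} Fix $j\in\cJ$, and let $\theta^{-j}$ be $\theta$ with block $j$ set to zero. We bound $\D(\mathbf F_\theta,\mathbf F_{\theta^{-j}})$ by summing over the samples. Samples that put block $j$ in $u$ contribute nothing.

A sample that puts block $j$ in $w$ has level at most $\rho_j$, or at most $a_i$, where $i$ is the predecessor of $j$ in $\cJ$. By \eqref{eq:count} and \eqref{eq:sep}, there are at most $3k_j/\rho_j^2$ such samples. Each contributes at most $r_j^2$.

A sample that puts block $j$ in $v$ has $\rho_j\sqrt{s-1}<\kappa\le\rho_j\sqrt s$ for some $2\le s\le k_j$. It contributes at most $r_j^2e^{-2(s-1)}\le r_j^24^{1-s}$. Using \eqref{eq:count} again, we obtain
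\begin{equation}\label{eq:info}
\D(\mathbf F_\theta,\mathbf F_{\theta^{-j}})\le\frac{k_j}{256}\Big(3+\sum_{s\ge2}2^s4^{1-s}\Big)\le\frac{k_j}{50}.
\end{equation}

\emph{From information to error.} Fix an estimator and put $\gamma=2^{-12}$. Let $S_j$ be the event that block $j$ of some list element is within $\gamma r_j$ of $\theta^{(j)}$. Let $\Prob$ be the joint law of $\theta$ and the output when the data follow $\mathbf F_\theta$. Let $\Prob_j$ be this law when the data follow $\mathbf F_{\theta^{-j}}$. Under $\Prob_j$ the list is independent of $\theta^{(j)}$. Since $\ell\le k_j$, comparing volumes gives
\begin{equation}\label{eq:volume}
\Prob_j(S_j)\le2^\ell\gamma^{k_j/2}\le2^{-5k_j}.
\end{equation}
By (F4) and \eqref{eq:info},
\[
\Prob(S_j)\le\frac{k_j/50+\log2}{5k_j\log2}\le\frac14.
\]
Suppose that some list element has squared error at most $\frac12\gamma^2\sum_{j\in\cJ}r_j^2$. Then the blocks on which $S_j$ fails carry at most half of $\sum_{j\in\cJ}r_j^2$, so $\sum_{j\in\cJ}r_j^2\mathbf 1_{S_j}\ge\frac12\sum_{j\in\cJ}r_j^2$. By Markov's inequality, this has probability at most $1/2<1-\delta$. Together with \eqref{eq:mass}, this proves $\Risk(\ell,\delta)\ge c\min\{B,1\}$.

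\emph{The confidence term.} Repeat the construction with a single block, indexed by $0$, with $k_0=\ell$ and $\rho_0^2=\min\{G(\ell,L),1\}/2$. Now \eqref{eq:count} holds with $h=L$, so the bound in \eqref{eq:info} becomes $L/50$. By \eqref{eq:volume}, $\Prob_0(S_0^c)\ge31/32$. If $\Prob(S_0^c)\le\delta$, then (F4) gives
\[
L/50\ge\KL(\Prob_0\|\Prob)\ge\tfrac{31}{32}L-\log2,
\]
which is false for $L\ge\log5$. Hence $\Risk(\ell,\delta)\ge\gamma^2r_0^2\ge c\min\{G(\ell,L),1\}$. The two lower bounds together give the theorem.\qed

\subsubsection{Proof of Proposition~\ref{prop:simple}}

Write $\kappa=\kappa_m$ and $x=m\kappa^2/h$. For the upper bound in \eqref{eq:Gm}, take $s=\min\{k,\lceil\frac12\log_2(2+x)\rceil\}$ and use $\sqrt{2+x}\lesssim1+x/\log(2+x)$. For the lower bound, the first two terms are immediate. For the third, either $s\le\log_2(2+x)$, or $2^sh/m\ge\kappa^2$.

Next let $k_j\in I_j$ attain $b_j$, and note that $k_{j+2}>2^{k_j}\ge2k_j$. The minimum over $m$ in \eqref{eq:G} is attained at the last index of one of the $T$ levels. Group the indices $j$ by this minimizer. It suffices to show that, in each group, the sum of the $G_m(k_j,k_j)$ is at most a constant times the largest term.

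Put $N=2+m\kappa^2$. At most two of the $k_j$ lie in $[\log_2N,N]$. If $k<\log_2N$, then $\log(2+m\kappa^2/k)\ge\log(N/k)\gtrsim k$. If $k>N$, then $\kappa^2\le k/m$. So outside this interval, \eqref{eq:Gm} reads $G_m(k,k)\asymp k/m+\kappa^2/k$. Since the $k_j$ grow geometrically, the sum of each of these two terms is at most a constant times its maximum.\qed

\subsection{Proofs of the Application Examples}

\subsubsection{Proof of Theorem~\ref{thm:list}}

Since $\alpha\le1/2$, we have $\log2\le\kappa\le1/\alpha$, and the claim is $\Risk(\ell,\delta)\asymp\kappa^2/s_\star$.

For the upper bound, run the filter once on all samples, with $\cC=\R^d$, $\varepsilon=0$, $h=d+L$ and $q=\lfloor s_\star/12\rfloor\le\ell$. Then $8^q\sqrt{h/n}\le2^{-s_\star/4}$. For large $C_2$ this gives $M\eta\le1$. Also $M$ is then at least a large power of $1/\alpha$, so $c_1\Gamma(M)>2\kappa+1$. Condition (ii) of Proposition~\ref{prop:filter} holds, and the radius satisfies $\Delta\lesssim\kappa/\sqrt{s_\star}$. In the proof of that proposition, acceptance of the truth depends only on the authentic samples, and the bound on the list size is deterministic. The outliers may therefore be chosen adaptively.

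For the lower bound, let $G$ be the largest of $G(\ell,\ell)$, $G(d,d)$ and $G(\ell,L)$. By \eqref{eq:Gm} and the assumption on $s_\star$,
\[
G\gtrsim\frac{\kappa^2}\ell+\frac{\kappa^2}{\log(2+n\kappa^2/(d+L))}\gtrsim\frac{\kappa^2}{s_\star}.
\]
Apply the corresponding single-block argument of Section~\ref{sec:lower} with $\rho^2=\min\{G/2,\kappa^2/s_\star\}$. That argument used $\rho\le1$ only to verify the condition $r^2\le\kappa/4$ of Lemma~\ref{lem:hide} in \Loc. Here this condition holds because $s_\star\ge\log(1/\alpha)=\kappa$ in \Loc, so $r^2=\rho^2/256\le\kappa/256$. Hence $\Risk(\ell,\delta)\gtrsim\rho^2\gtrsim\kappa^2/s_\star$.\qed

\subsubsection{Proof of Theorem~\ref{thm:semi}}

For $\delta=1/5$ we have $G(1,L)\asymp b_0$. By Proposition~\ref{prop:simple} with $T=2$, $\cE\asymp\max_{k\le d}G(k,k)$. Let $g(k)=k/n+\kappa^2/\log(2+n\kappa^2/k)$. By \eqref{eq:Gm},
\[
G(k,k)\asymp\min\Big\{\frac k{n_0},\ \frac{\kappa^2}k+g(k)\Big\}\asymp\min\Big\{\frac k{n_0},\frac{\kappa^2}k\Big\}+\min\Big\{\frac k{n_0},g(k)\Big\}.
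\]
The second summand is increasing, so it is largest at $k=d$. In the first, the two expressions cross at $k=\kappa\sqrt{n_0}$, so its maximum over $1\le k\le d$ is of order $\min\{d/n_0,\kappa^2,\kappa/\sqrt{n_0}\}$. Add the two maxima and apply Theorem~\ref{thm:main}.\qed

\subsubsection{Proof of Theorem~\ref{thm:logstar}}

For large $d$ all $\lambda_i$ are at most $1/2$, so $\kappa_i\asymp\lambda_i$ in both models. With $x=m/d^2$,
\[
d^2G(k,k)\asymp\min_{m\le n,\ s\le k}\Big\{\frac{\log_2(2+x)}s+\frac{2^sk}x\Big\}.
\]
If $2^s\le2+x$, the first term is at least $1$, and otherwise the second is. The choice $x=k^2$ and $s=\max\{1,\lceil\log_2k\rceil\}$ gives a value of at most $6$. Thus every $b_j$ is of order $d^{-2}$, and so is $G(1,L)$. Since $J=\log^*d$, we get $\cE\asymp d^{-2}\log^*d$. This is below $c_0$ for large $d$, and Theorem~\ref{thm:main} applies.\qed

\section{Conclusions}

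We determined the minimax rate of list-valued and point estimation for Gaussian means and linear regression under an arbitrary profile of Huber contamination. The rate is a sum over tower-separated scales. It is attained by alternating list filters with projections, and it is forced by outliers that conceal a separate signal at each scale. As applications we obtained the optimal trade-offs for list-decodable and semi-verified learning. Our general theorem assumes a known profile and non-adaptive outliers, and it does not describe errors above the noise level. Which of these rates can be attained in polynomial time remains open.

\end{document}
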